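\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bP}{\bm{\Phi}}
\newcommand{\xs}{\bm{x}^\star}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\trk}{\rightsquigarrow}
\newcommand{\mmse}{\operatorname{mmse}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]

\title{The Phase Transition of Regularized Hard Thresholding Pursuit with Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regularized hard thresholding pursuit (RHTP) selects a support of size $K$ from the gradient of a regularized cost and then fits it by least squares. We analyze it for $m$ noiseless Gaussian measurements of an $n$-dimensional vector with $K$ i.i.d.\ nonzero entries, whose law is sub-Gaussian and not concentrated near zero, when $K<m<n$ grow proportionally. We derive an exact state evolution for RHTP, and in particular for plain hard thresholding pursuit, with the same measurements used in every iteration. With a stopping rule based on the decrease of the residual, the probability of exact recovery tends to one or to zero according as one number given by the state evolution is below or above the stopping factor. A successful run takes $O(\log\log n)$ iterations. We then determine the best threshold available to a regularizer that is learned coordinatewise from past iterates, over a bounded number of iterations. For $K<m$ it is the threshold of Bayes-optimal message passing, which is strictly better than that of $\ell_1$ minimization. The regularizers that approach it depend on the law of the signal and are obtained by an existence argument. In contrast, a fixed even regularizer common to all coordinates is asymptotically equivalent to a change of step sizes.
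\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, hard thresholding pursuit (HTP), regularization, phase transition, state evolution.
\end{IEEEkeywords}

\section{Introduction}

Compressed sensing asks for a $K$-sparse vector $\xs\in\real^n$ to be recovered from $\bm y=\bP\xs\in\real^m$ with $m<n$. The standard way to compare recovery algorithms is to draw $\bP$ from the Gaussian ensemble, let $m/n\to\delta$ and $K/n\to\epsilon$, and find the pairs $(\delta,\epsilon)$ at which recovery succeeds. For $\ell_1$ minimization this phase transition is known exactly~\cite{donoho2006,dmm}. Recovery succeeds when $\delta$ exceeds
\begin{equation}\label{eq:dt}
\delta_{\ell_1}=\min_{t\ge0}\left\{\epsilon(1+t^2)+(1-\epsilon)\,\E(|N|-t)_+^2\right\},\qquad N\sim\mathcal N(0,1),
\end{equation}
and fails when $\delta$ is smaller.

Hard thresholding pursuit (HTP)~\cite{foucart} is a greedy alternative. It alternates an \emph{identification} stage, which picks $K$ indices from a gradient step, with an \emph{estimation} stage, which solves least squares on those indices. Pursuits of this kind show sharp transitions in simulations and stop after few iterations~\cite{maleki,bt}. Their guarantees, however, are sufficient conditions based on the restricted isometry property (RIP), and for Gaussian matrices such conditions lie far from the observed transitions~\cite{bctt}. The average-case analysis of iterative hard thresholding in~\cite{ct} narrows the gap for that algorithm without closing it. Under the RIP, HTP needs $O(K)$ iterations in general~\cite{bouchot}, and $O(\log n)$ iterations when the dynamic range of $\xs$ is polynomial~\cite{foucart}.

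Mukhopadhyay and Chakraborty~\cite{mc} introduced regularized HTP (RHTP), in which the gradient of a decomposable regularizer enters the identification stage only. Their experiments, made with Gaussian matrices at $\delta=1/2$, indicate that the regularizer improves both the probability of recovery and the speed. Their theory rests on the RIP. It leaves open where the transition of RHTP lies and how far a regularizer can move it.

In this paper we address both questions for noiseless Gaussian measurements and a signal with i.i.d.\ nonzero entries, drawn independently of $\bP$. Section~\ref{sec:prelim} gives the precise model.
\begin{enumerate}
\item Theorem~\ref{thm:se} gives the exact limit of any fixed number of iterations of RHTP, as a deterministic recursion.
\item Theorem~\ref{thm:local} shows that RHTP converges superlinearly near $\xs$ whenever $\epsilon<\delta$. This includes $2K>m$, where the RIP of order $2K$ cannot hold.
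\item Theorem~\ref{thm:pt} combines the two into a zero-one law for exact recovery by RHTP run until a residual-based stopping rule halts it. Success takes $O(\log\log n)$ iterations.
\item Theorem~\ref{thm:best} treats regularizers learned coordinatewise from the past iterates. With such a regularizer, RHTP recovers $\xs$ at every $\delta>\epsilon$ above the threshold of Bayes-optimal approximate message passing (AMP)~\cite{krzakala}, and hence at values of $\delta$ strictly below $\delta_{\ell_1}$. Below the AMP threshold no such regularizer makes the error small in a bounded number of iterations.
\end{enumerate}
These results have three limitations. The transition in Theorem~\ref{thm:pt} is given by a recursion and not in closed form. Without the stopping rule, our failure statements cover only a bounded number of iterations. The regularizer in Theorem~\ref{thm:best} is shown to exist, and we have no practical bound on the length of its learning phase.

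State evolution was introduced for AMP in~\cite{dmm} and proved in~\cite{bm}. We use its version with memory~\cite{jm,wzf} as a tool. Iterations containing a least squares step have been analyzed with fresh data at each step~\cite{cpt}. The closest earlier work is that of Celentano, Cheng, Pananjady and Verchand~\cite{ccpv}, who give a state evolution for interleaved first-order and saddle point updates on the same data, also through a Hilbert space formulation. For RHTP one must also handle the discontinuous selection of a support, and pass from small error to exact recovery. The negative half of Theorem~\ref{thm:best} adapts the optimality argument for Bayes AMP among first-order methods~\cite{cmw,mw}. The positive half needs a different argument, since RHTP evaluates the gradient only at $K$-sparse least squares solutions. Learning the regularizer during a hard thresholding run is an idea of Axiotis and Sviridenko~\cite{as}.

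\section{Preliminaries}\label{sec:prelim}

We make the following assumptions throughout.
\begin{enumerate}
\item[(A1)] $m/n\to\delta$ and $K/n\to\epsilon$ with $0<\epsilon<\delta<1$. The entries of $\bP$ are i.i.d.\ $\mathcal N(0,1/m)$, and $\bm y=\bP\xs$.
\item[(A2)] The vector $\xs$ is independent of $\bP$ and has a support $\Lambda^\star$ of size $K$. Its nonzero entries are i.i.d.\ with a sub-Gaussian law $\pi$ satisfying $\pi([-t,t])\le C_\pi t$ for all $t>0$, where $C_\pi\ge1$.
\end{enumerate}
Gaussian amplitudes and amplitudes of constant modulus satisfy (A2). Our notation is as follows.
\begin{enumerate}
\item $\rho=\epsilon/\delta$, $\rho_n=K/m$ and $a=\delta^{-1/2}$.
\item ``W.h.p.'' means with probability tending to one. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between statements.
\item For $|\Lambda|=K$, $\bm x^\Lambda$ is the least squares solution supported on $\Lambda$, and
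\[
\bm g^\Lambda=\bP^\top(\bm y-\bP\bm x^\Lambda),\qquad \bm u^\Lambda=\bm x^\Lambda+\frac{\bm g^\Lambda}{1-\rho_n},\qquad E(\Lambda)=\frac{\norm{\xs_{\Lambda^c}}}{\sqrt n}.
\]
The vector $\bm g^\Lambda$ vanishes on $\Lambda$, and $\bm u^{\Lambda^\star}=\xs$.
\item $U_1,\dots,U_n$ are i.i.d.\ uniform on $[0,1]$ and independent of $(\bP,\xs)$. They let a regularizer treat coordinates differently.
\item $X\sim(1-\epsilon)\delta_0+\epsilon\pi$, where $\delta_0$ is the point mass at zero. The variable $U$ is uniform on $[0,1]$, and $N_1,N_2,\dots$ are standard normal. All these are independent.
\item $\mathcal H$ is the space of square integrable functions of $(X,U,N_1,N_2,\dots)$, with $\ip{V}{V'}=\E VV'$. The closed linear span of the $N_t$ is $\mathcal G$.
\end{enumerate}

We need two facts about finite Gaussian matrices. The second says that changing a few indices of a fixed support has little effect on $\bm u^\Lambda$ on any small set of coordinates.

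\begin{lem}\label{lem:uniform}
W.h.p., $\norm{\bP}\le C$, and every $\Lambda$ of size $K$ satisfies $\sigma_{\min}(\bP_\Lambda)\ge c$ and
\[
c\sqrt n\,E(\Lambda)\le\norm{\bm y-\bP\bm x^\Lambda}\le C\sqrt n\,E(\Lambda).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

\begin{lem}\label{lem:swap}
Let $S$ be a set of size $K$ that is independent of $\bP$. There are constants $s_0,C$ such that, with $\omega(s)=C\sqrt{s\log(e/s)}$, the following holds w.h.p. For every $\Lambda$ of size $K$ and every $A\supseteq\Lambda\triangle S$ with $1\le|A|\le s_0n$,
\[
\norm{(\bm u^\Lambda-\bm u^S)_A}\le\omega(|A|/n)\norm{\bm u^S_{\Lambda\triangle S}}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:swap}.
\end{proof}

We next construct an operator on $\mathcal H$ that plays the role of $\bP^\top\bP$. Call a Lipschitz function of finitely many of $X,U,N_1,N_2,\dots$ \emph{elementary}. Fix a list of elementary functions that is dense in $\mathcal H$ and contains $1$ and every $N_t$. At step $t$, take the first member that depends only on $(X,U,N_1,\dots,N_{t-1})$ and is not in the span of $e_1,\dots,e_{t-1}$, and orthonormalize it to get $e_t$. Such a member exists, since $N_{t-1}$ (or $1$, if $t=1$) qualifies. Every member eventually lies in the span, so $(e_t)$ is an orthonormal basis of $\mathcal H$. Define
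\begin{equation}\label{eq:ops}
\sW e_t=N_t,\qquad \sA=I+a\sW^*,\qquad \sG=\sA^*\sA .
\end{equation}
The map $\sW$ is an isometry from $\mathcal H$ onto $\mathcal G$. Hence $\sW^*V$ depends only on the projection of $V$ on $\mathcal G$, and $\sW^*X=0$.

The next lemma is the state evolution theorem for AMP with memory. We state the special case in which the nonlinearity on the measurement side is the identity and the limiting covariances are multiples of the identity.

\begin{lem}[\cite{bm,jm,wzf}]\label{lem:amp}
With $e_t$ applied coordinatewise and $\bm U=(U_j)_j$, define
\[
\bm v^t=e_t(\xs,\bm U,\bm w^1,\dots,\bm w^{t-1}),\qquad
\bm z^t=\bP\bm v^t-a\sum_{i<t}\E[e_tN_i]\,\bm z^i,\qquad
\bm w^t=\frac{\bP^\top\bm z^t-\bm v^t}{a}.
\]
For each $t$, the empirical law of $(x^\star_j,U_j,w^1_j,\dots,w^t_j)$, $j\le n$, converges in probability, in the Wasserstein distance $W_2$, to the law of $(X,U,N_1,\dots,N_t)$.
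\end{lem}

For an elementary function $h$, let $\bm h$ be the vector obtained by applying $h$ coordinatewise to $(\xs,\bm U,\bm w^1,\bm w^2,\dots)$.

\begin{define}[Tracking]
A sequence of random vectors $\bm v\in\real^n$ \emph{tracks} $V\in\mathcal H$, written $\bm v\trk V$, if for every $\eta>0$ there is an elementary $h$ such that $\norm{V-h}\le\eta$ and, w.h.p., $\norm{\bm v-\bm h}\le\eta\sqrt n$.
\end{define}

\begin{lem}\label{lem:track}
Every $V\in\mathcal H$ is tracked by some sequence. If $\bm v_i\trk V_i$ for $i\le l$, then:
\begin{enumerate}
\item[(a)] The joint empirical law of $(\bm v_1,\dots,\bm v_l)$ converges in probability, in $W_2$, to the law of $(V_1,\dots,V_l)$.
\item[(b)] $f(\bm v_1,\dots,\bm v_l)\trk f(V_1,\dots,V_l)$, if $f$ has at most linear growth and is almost surely continuous at $(V_1,\dots,V_l)$.
\item[(c)] $\bP^\top\bP\bm v_1\trk\sG V_1$.
\item[(d)] If $\Prob(|V_1|>\theta)=\epsilon$ and $\Lambda$ indexes $K$ largest entries of $|\bm v_1|$, then $\ind_\Lambda\trk\ind\{|V_1|>\theta\}$.
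\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

A \emph{selector} is a $\{0,1\}$-valued $\xi\in\mathcal H$ with $\E\xi=\epsilon$. Selectors are the limits of supports.

\begin{lem}\label{lem:ls}
Let $\xi$ be a selector. Then $\norm{\sA V}\ge c\norm V$ whenever $V=\xi V$, with $c$ independent of $\xi$. There is a unique $X^\xi=\xi X^\xi$ such that $F^\xi=\sG(X-X^\xi)$ vanishes on $\{\xi=1\}$, and $X^\xi$ depends continuously on $\xi$. Put $Y^\xi=X^\xi+F^\xi/(1-\rho)$. If $|\Lambda|=K$ and $\ind_\Lambda\trk\xi$, then
\[
\bm x^\Lambda\trk X^\xi,\qquad\bm g^\Lambda\trk F^\xi,\qquad\bm u^\Lambda\trk Y^\xi .
\]
Moreover $\norm{\sA(X-X^\xi)}\ge c\norm{(1-\xi)X}$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:ls}.
\end{proof}

\section{The algorithm}\label{sec:algo}

Table~\ref{tab:rhtp} states the RHTP algorithm of~\cite{mc}, with a regularizer that may change in time and an optional stopping rule. The step sizes $\mu_k$ are deterministic, independent of $n$, and confined to a compact subset of $(0,\infty)$.

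\begin{table}[ht]
\centering
\caption{\textsc{Algorithm}: Regularized HTP (RHTP)}
\label{tab:rhtp}
\begin{tabular}{p{0.75\textwidth}}
\hline\\[-1.5ex]
\textbf{Input:} $\bP$, $\bm y$, $K$; step sizes $\mu_k$; weight $\gamma>0$; decomposable regularizers $J_k$; optionally $\kappa\in(0,1)$.\\[0.5ex]
Set $\bm x^0=\bm 0$. For $k=0,1,2,\dots$\\
\quad 1) $\bm g^k=\bP^\top(\bm y-\bP\bm x^k)$ and $\bm s^k=\bm x^k+\mu_k\bm g^k-\gamma\nabla J_k(\bm x^k)$.\\
\quad 2) $\Lambda^{k+1}$ indexes $K$ largest entries of $|\bm s^k|$.\\
\quad 3) $\bm x^{k+1}=\bm x^{\Lambda^{k+1}}$.\\
\quad 4) \emph{Stopping rule:} if $\|\bm y-\bP\bm x^{k+1}\|\ge\kappa\|\bm y-\bP\bm x^k\|$, return $\bm x^{k+1}$.\\[0.5ex]
\hline
\end{tabular}
\end{table}

A \emph{fixed regularizer} has the form $J_k(\bm x)=\sum_j\varphi(x_j)$ with $\varphi\in C^2$. Then $s_j^k=\psi(x_j^k)+\mu_kg_j^k$, where $\psi(t)=t-\gamma\varphi'(t)$. We assume
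\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad 0<\inf\psi'\le\sup\psi'<\infty .
\end{equation}
These are the conditions of~\cite{mc} for a regularizer common to all coordinates, with uniform bounds on $\psi'$. They cover HTP, for which $\varphi=0$, and all the regularizers tested in~\cite{mc}.

For a \emph{learned regularizer}, the $j$th term of $J_k$ may depend on the \emph{record} $(U_j,x_j^0,g_j^0,\dots,x_j^k,g_j^k)$ of coordinate $j$. We require $s_j^k$ to be a Lipschitz function $S_k$ of this record, the same for all $j$ and $n$. Every such function arises from a quadratic regularizer $J_k(\bm x)=\frac12\|\bm x-\bm c^k\|^2$, by solving step 1 for the centre $\bm c^k$. Learning uses no products with $\bP$ beyond those in Table~\ref{tab:rhtp}.

We also require a learned regularizer to have no ties at the threshold. This means that $\Prob(|S_k|>\theta_k)=\epsilon$ for some $\theta_k$, under the limiting law of the record. That law exists by induction on $k$, using Lemmas~\ref{lem:track} and~\ref{lem:ls}.

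\section{Theoretical results}

\subsection{State evolution}

We define a recursion for scalar random variables. Start from
\[
\xi_0=X_0=0,\qquad R_0=X,\qquad Z_0=\zeta_0\sim\mathcal N(0,\E X^2/\delta),\qquad F_0=X+Z_0,
\]
with $\zeta_0$ independent of $X$. For $k\ge1$, the identification stage is
\begin{equation}\label{eq:select}
\xi_k=\ind\{|\psi(X_{k-1})+\mu_{k-1}F_{k-1}|>\theta_{k-1}\},\qquad\text{where $\theta_{k-1}$ is set by }\E\xi_k=\epsilon .
\end{equation}
For the estimation stage, given $\bm\alpha,\bm\lambda\in\real^k$ and with sums over $0\le i<k$, put
\begin{equation}\label{eq:bars}
\bar Z=\sum_i\alpha_iZ_i,\qquad
\bar Y=X+\frac{\bar Z}{1-\rho}-\sum_i\lambda_iR_i,\qquad
Q=(1-\rho)(1-\xi_k)\bar Y-\bar Z-\sum_i\alpha_iR_i .
\end{equation}
Determine $(\bm\alpha,\bm\lambda)$ from the $2k$ linear equations
\begin{equation}\label{eq:system}
\E[QR_j]=0,\qquad
\E\Big[\Big(\xi_k\bar Y-\frac{\epsilon\bar Z}{1-\rho}-\delta\sum_i\lambda_iZ_i\Big)Z_j\Big]=0,\qquad 0\le j<k .
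\end{equation}
Draw $\zeta_k\sim\mathcal N\big(0,\E Q^2/(\delta-\epsilon)\big)$ independently of all earlier variables, and set
\begin{equation}\label{eq:update}
\begin{gathered}
Z_k=\bar Z+\zeta_k,\qquad Y_k=\bar Y+\frac{\zeta_k}{1-\rho},\qquad X_k=\xi_kY_k,\\
F_k=(1-\rho)(1-\xi_k)Y_k,\qquad R_k=F_k-Z_k .
\end{gathered}
\end{equation}
Write $\sigma_k=(\E R_k^2)^{1/2}$. The term $\sum_i\lambda_iR_i$ accounts for the fact that the support was chosen using the same matrix.

\begin{lem}\label{lem:step}
Let $k\ge0$, let $R_0,\dots,R_{k-1}\in\mathcal H$ be linearly independent, and let $Z_i=a\sW R_i$. Suppose that these $R_i$ and a selector $\xi_k$ are functions of $(X,U,Z_0,\dots,Z_{k-1})$. Then \eqref{eq:system} has a unique solution. Moreover there is $\zeta_k\in\mathcal G$, independent of $(X,U,Z_0,\dots,Z_{k-1})$ and of variance $\E Q^2/(\delta-\epsilon)$, for which \eqref{eq:update} gives
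\[
X_k=X^{\xi_k},\qquad F_k=F^{\xi_k},\qquad R_k=\sA(X-X_k),\qquad Z_k=a\sW R_k .
\]
When $k=0$ all the sums are empty.
\end{lem}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\begin{thm}\label{thm:se}
Assume (A1) and (A2), and run RHTP with a fixed regularizer and without the stopping rule. The recursion \eqref{eq:select}--\eqref{eq:update} is well defined, and $\sigma_k>0$ for all $k$. For every fixed $k$, the empirical law of $(x_j^\star,x_j^0,g_j^0,\dots,x_j^k,g_j^k)$ converges in probability, in $W_2$, to the law of $(X,X_0,F_0,\dots,X_k,F_k)$. Also $\|\bm y-\bP\bm x^k\|/\sqrt n\to\sigma_k$ in probability.
\end{thm}
\begin{proof}
We realize the recursion in $\mathcal H$ and prove by induction that
\[
\bm x^k\trk X_k,\qquad\bm g^k\trk F_k=\sA^*R_k,\qquad R_k=\sA(X-X_k),\qquad Z_k=a\sW R_k,\qquad\E\zeta_k^2>0 .
\]
For $k=0$ this follows from $\sA X=X$ and Lemma~\ref{lem:track}(c), with $Z_0=a\sW X$.

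Suppose that it holds up to $k-1$. Since the $\zeta_i$ are nondegenerate, $Z_0,\dots,Z_{k-1}$ are linearly independent, and hence so are $R_0,\dots,R_{k-1}$. Condition on $(X,Z_0,\dots,Z_{k-2})$, which determines $\xi_0,\dots,\xi_{k-1}$. By \eqref{eq:psi}, the variable $\psi(X_{k-1})+\mu_{k-1}F_{k-1}$ is then an increasing homeomorphism of $\real$ applied to $\zeta_{k-1}$. So it has no atoms and has full support, and $\theta_{k-1}$ exists and is unique. The event $\{\xi_k=1\}$ has positive conditional probability, so
\begin{equation}\label{eq:mix}
\Prob(\xi_k=1,\ X=0)>0,\qquad\Prob(\xi_k=1,\ \xi_i=0)>0\quad(i<k).
\end{equation}
Lemma~\ref{lem:track} gives $\ind_{\Lambda^k}\trk\xi_k$. Lemmas~\ref{lem:ls} and~\ref{lem:step} now give every claim except $\E\zeta_k^2>0$.

Suppose that $\zeta_k=0$. Then $Z_k=\sum_i\alpha_iZ_i$, so $R_k=\sum_i\alpha_iR_i$ and $F_k=\sum_i\alpha_iF_i$. If $\bm\alpha=\bm0$, the last assertion of Lemma~\ref{lem:ls} gives $(1-\xi_k)X=0$. Since $\Prob(X\ne0)=\E\xi_k$, this forces $\xi_k=\ind\{X\neq0\}$, contrary to \eqref{eq:mix}. Otherwise let $i$ be the largest index with $\alpha_i\ne0$. On $\{\xi_i=0\}$, the variable $F_k$ equals $\alpha_i\zeta_i$ plus a function of $(X,Z_0,\dots,Z_{i-1})$, so it is almost surely nonzero there. But $F_k$ vanishes on $\{\xi_k=1\}$, which again contradicts \eqref{eq:mix}. This completes the induction.

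The convergence of the empirical law is Lemma~\ref{lem:track}(a). Finally,
\[
\frac1n\|\bm y-\bP\bm x^k\|^2=\frac1n\ip{\xs-\bm x^k}{\bm g^k}\to\ip{X-X_k}{\sA^*R_k}=\sigma_k^2=\delta\,\E Z_k^2>0.\qedhere
\]
\end{proof}

\subsection{Convergence rate analysis}

Theorem~\ref{thm:se} does not detect $o(n)$ wrongly chosen indices, so it cannot give exact recovery by itself. The next result supplies this. It holds for all supports near $\Lambda^\star$ simultaneously, however they were found.

\begin{thm}\label{thm:local}
Assume (A1) and (A2), and use a fixed regularizer. There are constants $E_0,C$, depending only on $\delta,\epsilon,\pi$ and the bounds on $\psi'$ and $\mu_k$, such that the following holds w.h.p. If $|\Lambda|=K$ and $E(\Lambda)\le E_0$, then the support $\Lambda^+$ that RHTP selects from $\bm x^\Lambda$ satisfies
\begin{equation}\label{eq:local}
E(\Lambda^+)\le C\max\{E(\Lambda),1/n\}^{1/4}E(\Lambda)\le\tfrac12E(\Lambda).
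\end{equation}
Started from any such $\bm x^\Lambda$, the iteration reaches $\xs$ in $O(\log\log n)$ steps and stays there.
\end{thm}
\begin{proof}
Apply Chernoff's bound at the values $t=2^in^{-2/3}$. It shows that, w.h.p., for every $t\ge n^{-2/3}$ at most $4C_\pi nt$ nonzero entries of $\xs$ have modulus at most $t$.

Write $E=E(\Lambda)$, $\bar E=\max\{E,1/n\}$ and $\ell=\lceil8C_\pi n\bar E^{2/3}\rceil$. Among any $\ell$ nonzero entries of $\xs$, at least half exceed $\bar E^{2/3}$ in modulus. Their squared norm is therefore at least $\ell\bar E^{4/3}/2>nE^2$. Thus
\begin{equation}\label{eq:count}
A\subseteq\Lambda^\star\ \text{ and }\ \norm{\xs_A}\le\sqrt n\,E\quad\Longrightarrow\quad|A|<\ell .
\end{equation}
In particular $|\Lambda\triangle\Lambda^\star|<2\ell$.

Put $\bm u=\bm u^\Lambda$. The score of coordinate $j$ is $|\psi(u_j)|$ on $\Lambda$ and $\mu_k(1-\rho_n)|u_j|$ off $\Lambda$. By \eqref{eq:psi} there is a constant $\Theta$ such that $|u_i|\le\Theta|u_j|$ whenever $i\notin\Lambda^+$ and $j\in\Lambda^+$.

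The sets $\Lambda^\star\setminus\Lambda^+$ and $\Lambda^+\setminus\Lambda^\star$ have the same size. Choose subsets $A_1$ and $A_2$ of them, respectively, each of size $\min\{\ell,|\Lambda^\star\setminus\Lambda^+|\}$. For small $E_0$ we may apply Lemma~\ref{lem:swap} with $S=\Lambda^\star$ and a set $A$ of size $4\ell$ containing $(\Lambda\triangle\Lambda^\star)\cup A_1\cup A_2$. It gives $\norm{(\bm u-\xs)_A}\le\omega\sqrt n\,E$, where $\omega=\omega(4\ell/n)\le C\bar E^{1/4}$. Since $\xs$ vanishes on $A_2$,
\[
\norm{\xs_{A_1}}\le\norm{\bm u_{A_1}}+\omega\sqrt n\,E\le\Theta\norm{\bm u_{A_2}}+\omega\sqrt n\,E\le(\Theta+1)\,\omega\sqrt n\,E .
\]
For small $E_0$ and large $n$ we have $(\Theta+1)\omega\le1/2$. Then \eqref{eq:count} gives $|A_1|<\ell$, so $A_1$ is all of $\Lambda^\star\setminus\Lambda^+$. This proves \eqref{eq:local}.

Decrease $E_0$ so that $C^4E_0\le1/2$. While $E\ge1/n$, one step takes $C^4E$ to at most $(C^4E)^{5/4}$. So $E<1/n$ after $O(\log\log n)$ steps. Each later step multiplies $E$ by at most $Cn^{-1/4}$, and nine such steps give $E<n^{-3}$. W.h.p.\ every nonzero entry of $\xs$ exceeds $n^{-2}$ in modulus, so in fact $E=0$. Then $\Lambda=\Lambda^\star$ and $\bm x^\Lambda=\xs$, and \eqref{eq:local} shows that this is a fixed point.
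\end{proof}

\subsection{The phase transition and the number of iterations}

Define
\[
\kappa_*=\sup_{k\ge1}\frac{\sigma_k}{\sigma_{k-1}} .
\]
This number depends only on $\delta,\epsilon,\pi,\psi$ and the step sizes.

\begin{thm}\label{thm:pt}
Assume (A1) and (A2), and use a fixed regularizer.
\begin{enumerate}
\item With the stopping rule,
\[
\lim_{n\to\infty}\Prob(\text{RHTP returns }\xs)=\begin{cases}1,&\kappa_*<\kappa,\\0,&\kappa_*>\kappa.\end{cases}
\]
W.h.p., it halts after $O(\log\log n)$ iterations in the first case and after $O(1)$ iterations in the second.
\item Without the stopping rule, there is $\sigma_*>0$, depending on the same data as $E_0$, with the following property. If $\sigma_k\le\sigma_*$ for some $k\ge1$, then $\sigma_k\to0$, and w.h.p.\ RHTP reaches $\xs$ in $O(\log\log n)$ iterations. Otherwise there is $c>0$ such that, for every fixed $k$, w.h.p.\ $\|\bm x^k-\xs\|\ge c\sqrt n$.
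\end{enumerate}
\end{thm}
\begin{proof}
Write $r_k=\|\bm y-\bP\bm x^k\|/\sqrt n$ for the iteration without stopping. Theorem~\ref{thm:se} gives $r_k\to\sigma_k>0$ in probability. Lemma~\ref{lem:uniform} gives $cE(\Lambda^k)\le r_k\le CE(\Lambda^k)$ for all $k\ge1$, w.h.p.

We prove part 2 first, with $\sigma_*=cE_0/2$. If $\sigma_k\le\sigma_*$, then w.h.p.\ $E(\Lambda^k)\le E_0$, and Theorem~\ref{thm:local} gives recovery. It also gives $r_{k+i}\le C2^{-i}E_0$, whence $\sigma_{k+i}\to0$ as $i\to\infty$. If instead $\sigma_k>\sigma_*$ for all $k\ge1$, use $\|\bm x^k-\xs\|\ge\sqrt n\,r_k/\norm\bP$.

For part 1, suppose that $\kappa_*<\kappa$. By \eqref{eq:local} and Lemma~\ref{lem:uniform}, there is $E_1\in(0,E_0]$ such that, w.h.p., $r_{i+1}<\kappa r_i$ whenever $0<E(\Lambda^i)\le E_1$. Since $\sigma_k\le\kappa^k\sigma_0$, we can fix $k\ge1$ with $\sigma_k<cE_1$. W.h.p.\ the first $k$ ratios $r_i/r_{i-1}$ are below $\kappa$, and $E(\Lambda^k)\le E_1$. From then on $E(\Lambda^i)$ decreases, and the rule cannot fire until the residual is zero. By Theorem~\ref{thm:local} this happens after $O(\log\log n)$ steps, and the next step returns $\xs$.

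If $\kappa_*>\kappa$, fix $k$ with $\sigma_k>\kappa\sigma_{k-1}$. W.h.p.\ the algorithm halts by step $k$, and $r_0,\dots,r_k$ are all positive. So its output is not $\xs$.
\end{proof}

The proof shows that, when $\kappa_*\ne\kappa$, finitely many steps of the recursion decide the outcome. Since $\sigma_k>0$ for all $k$, no bounded number of iterations gives exact recovery, even in the successful phase.

\subsection{The best regularizer}

Let $\mmse(\tau)=\E\big(X-\E[X\mid X+\tau N_1]\big)^2$. The threshold of Bayes-optimal AMP~\cite{krzakala} is
\[
\delta_{\mathrm{AMP}}=\sup_{\tau>0}\frac{\mmse(\tau)}{\tau^2}.
\]

\begin{thm}\label{thm:best}
Assume (A1) and (A2), and run RHTP without the stopping rule.
\begin{enumerate}
\item If $\delta>\delta_{\mathrm{AMP}}$, there are an integer $k_0$ and learned regularizers $J_0,\dots,J_{k_0-1}$, whose scores $S_k$ depend only on $(\delta,\epsilon,\pi)$, with the following property. RHTP with these regularizers, followed by plain HTP, reaches $\xs$ w.h.p.\ in $O(\log\log n)$ iterations.
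\item If $\delta<\delta_{\mathrm{AMP}}$, there is $c>0$ such that, for every learned regularizer and every fixed $k$, w.h.p.\ $\|\bm x^k-\xs\|\ge c\sqrt n$.
\item $\max\{\epsilon,\delta_{\mathrm{AMP}}\}<\delta_{\ell_1}$. So part 1 applies on a nonempty interval of $\delta$ where $\ell_1$ minimization fails.
\end{enumerate}
\end{thm}

All $\sigma$-fields below are completed. Call a $\sigma$-field $\mathcal F$ \emph{closed} if $U$ is $\mathcal F$-measurable and $\sG(X-V)$ is $\mathcal F$-measurable for every $V\in L^2(\mathcal F)$. A closed $\sigma$-field contains everything that can be learned by evaluating gradients. The next lemma is the argument of~\cite{cmw,mw}, expressed in $\mathcal H$.

\begin{lem}\label{lem:closed}
There is a smallest closed $\sigma$-field $\mathcal B$. If $\delta>\delta_{\mathrm{AMP}}$, then $X$ is $\mathcal B$-measurable. If $\delta<\delta_{\mathrm{AMP}}$, then it is not.
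\end{lem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

Our task is to show that gradients at $K$-sparse least squares solutions already generate all of $\mathcal B$. Let $\mathcal X\subset\mathcal H$ be the set of limits of the iterates $\bm x^k$, over all $k$ and all learned regularizers. Let $\mathcal F$ be generated by $U$ and by the variables $V$ and $\sG(X-V)$ for $V\in\mathcal X$.

\begin{lem}\label{lem:span}
If $\xi$ is an $\mathcal F$-measurable selector, then $\xi$ is a limit of selectors produced by learned regularizers, and $X^\xi\in\overline{\mathcal X}$. The linear span of $\mathcal X$ is dense in $L^2(\mathcal F)$.
\end{lem}
\begin{proof}
An iterate depends only on the selected support, and a score may ignore part of the record. So any two finite runs can be performed one after the other. Consequently Lipschitz functions of the limiting records of finite runs are dense in $L^2(\mathcal F)$.

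Choose such a function $S\ge0$ close to $\xi$. For all but countably many $\eta>0$, the variable $S'=S+\eta U$ has no atoms, because level sets belonging to different $\eta$ intersect in null sets. Take such an $\eta$ small, and use $S'$ as the next score. The resulting selector $\xi'$ maximizes $\E[\xi'S']$ among all selectors, so $\norm{\xi'-S'}\le\norm{\xi-S'}$. Hence $\xi'$ is close to $\xi$. The continuity in Lemma~\ref{lem:ls} gives $X^\xi\in\overline{\mathcal X}$.

Now let $D\in L^2(\mathcal F)$ be orthogonal to $\mathcal X$. We show that $D=0$. Fix $\xi=\ind\{U>1-\epsilon\}$, and write $Y=Y^\xi$, which is $\mathcal F$-measurable. By the coercivity in Lemma~\ref{lem:ls}, there is $P=\xi P$ such that $P'=D-\sG P$ vanishes on $\{\xi=1\}$. Put $\tilde D=P'+(1-\rho)P$.

Let $\xi'$ be any $\mathcal F$-measurable selector. We have $\sG(X^{\xi'}-X^\xi)=F^\xi-F^{\xi'}$ and $\ip{P'}{X^\xi}=\ip{P}{F^\xi}=0$. Therefore
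\begin{equation}\label{eq:exact}
0=\ip{D}{X^{\xi'}-X^\xi}=\ip{P'}{X^{\xi'}}-\ip{P}{F^{\xi'}}=\E\big[(\xi'-\xi)\,\tilde D\,Y^{\xi'}\big].
\end{equation}
Let $\Delta=\{\xi'\ne\xi\}$, and suppose that $0<\Prob(\Delta)<s_0$. Apply Lemma~\ref{lem:swap} with $S$ indexing the $K$ largest $U_j$ and with $\ind_\Lambda\trk\xi'$. In the limit it gives $\|\ind_\Delta(Y^{\xi'}-Y)\|\le\omega(\Prob(\Delta))\|\ind_\Delta Y\|$. With \eqref{eq:exact},
\begin{equation}\label{eq:small}
\big|\E[(\xi'-\xi)\tilde DY]\big|\le\omega(\Prob(\Delta))\,\|\ind_\Delta\tilde D\|\,\|\ind_\Delta Y\| .
\end{equation}

Take events $A\subseteq\{\xi=0\}$ and $B\subseteq\{\xi=1\}$ in $\mathcal F$, of equal positive probability. Since $\mathcal F$ is atomless, each splits into $L$ events $A_i$, respectively $B_i$, of equal probability. For large $L$, apply \eqref{eq:small} to $\xi'=\xi+\ind_{A_i}-\ind_{B_i}$ and sum over $i$. The Cauchy--Schwarz inequality gives
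\[
\big|\E[(\ind_A-\ind_B)\tilde DY]\big|\le\omega(1/L)\,\|\tilde D\|\,\|Y\| .
\]
The right side tends to zero as $L\to\infty$. So $\tilde DY$ has the same mean over every such $A$ and $B$, and hence $Y\,\E[\tilde D\mid\mathcal F]$ is almost surely constant.

By Lemma~\ref{lem:step} with $k=0$, $Y$ is the sum of $X$ and an independent Gaussian variable. That variable is nondegenerate, as $Q=(1-\rho)(1-\xi)X\ne0$. So $Y$ has a positive continuous density, and $1/Y\notin L^2$. The constant must then be zero, and $\E[\tilde D\mid\mathcal F]=0$. Multiplying by $\xi$ and by $1-\xi$ gives $\E[P\mid\mathcal F]=\E[P'\mid\mathcal F]=0$. As $D$ is $\mathcal F$-measurable,
\[
\norm{\sA P}^2=\ip{P}{\sG P}=\ip PD=0 .
\]
So $P=0$ by Lemma~\ref{lem:ls}. Thus $D=P'$, and $D=\E[P'\mid\mathcal F]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
1) Since $0\in\mathcal X$, the variable $\sG V=\sG X-\sG(X-V)$ is $\mathcal F$-measurable for every $V\in\mathcal X$. By Lemma~\ref{lem:span} and the boundedness of $\sG$, it is $\mathcal F$-measurable for every $V\in L^2(\mathcal F)$. So $\mathcal F$ is closed, and Lemma~\ref{lem:closed} shows that $X$ is $\mathcal F$-measurable. Hence $\ind\{X\ne0\}$ is an $\mathcal F$-measurable selector. By Lemma~\ref{lem:span}, some finite run ends with a selector $\xi_{k_0}$ such that $\norm{(1-\xi_{k_0})X}<E_0$, where $E_0$ is the constant of Theorem~\ref{thm:local} for plain HTP. Then $E(\Lambda^{k_0})\le E_0$ w.h.p., and that theorem finishes the recovery.

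2) Let $\xi$ be a $\mathcal B$-measurable selector. For small $\eta>0$, the map $V\mapsto V+\eta\,\xi\,\sG(X-V)$ is a contraction on $\{V:V=\xi V\}$, by Lemma~\ref{lem:ls}. Its fixed point is $X^\xi$, and it preserves $\mathcal B$-measurability. So $X^\xi$ and $F^\xi$ are $\mathcal B$-measurable. By induction, every limiting record is $\mathcal B$-measurable. Hence $\|\bm x^k-\xs\|/\sqrt n$ has a limit that is at least $\norm{X-\E[X\mid\mathcal B]}$, which is positive by Lemma~\ref{lem:closed}.

3) The minimizer $t$ in \eqref{eq:dt} is positive, so $\epsilon<\delta_{\ell_1}$. Soft thresholding at $t\tau$ has risk $\tau^2\E(|N|-t)_+^2$ at the value zero, and risk strictly less than $\tau^2(1+t^2)$ at every finite value. So $\mmse(\tau)/\tau^2<\delta_{\ell_1}$ for each $\tau$. This ratio is continuous and tends to zero as $\tau\to\infty$. Hard thresholding at $b\tau$ and dominated convergence show that its limit superior as $\tau\to0$ is at most $\epsilon+\E[N^2\ind\{|N|>b\}]$ for every $b$, and hence at most $\epsilon$. So the supremum is less than $\delta_{\ell_1}$.
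\end{proof}

\section{Relation to the numerical experiments}

We ran no simulations, but the state evolution gives an interpretation of those in~\cite{mc}.

\begin{cor}\label{cor:step}
Assume (A1) and (A2). RHTP with an even fixed regularizer $\varphi$ has the same state evolution, and hence the same $\kappa_*$, as plain HTP with the step sizes $\mu_k'=\mu_k\,\psi^{-1}(\theta_k)/\theta_k$.
\end{cor}
\begin{proof}
Here $\psi$ is odd and increasing. So \eqref{eq:select} keeps a selected coordinate when $|X_k|>\psi^{-1}(\theta_k)$, and admits a new one when $\mu_k|F_k|>\theta_k$. HTP with step $\mu_k'$ and threshold $\psi^{-1}(\theta_k)$ makes the same decisions. The estimation stages coincide, and \eqref{eq:psi} keeps $\mu_k'$ in a compact subset of $(0,\infty)$.
\end{proof}

The experiments of~\cite{mc} take $\mu=\gamma=0.3$ and $\varphi(t)=(t^2+0.42^2)^{q/2}$. Then $\psi(t)<t$ for $t>0$, so $\mu_k'>0.3$ at every iteration. As the threshold tends to zero, $\mu_k'$ tends to $\mu/\psi'(0)$. For $q=0.5,1,1.5,2$, this limit is approximately $0.67$, $1.05$, $0.98$ and $0.75$. The fastest convergence reported there is for $q=1$ and $q=1.5$, which give the two largest values. In the large system limit, any gain from these regularizers is available to HTP through its step sizes. Theorem~\ref{thm:best} describes how much can be gained in all when the regularizer uses the law of the signal and the past iterates.

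\appendices
\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}
The bound $\norm\bP\le C$ is standard. It gives the upper bound on the residual, by comparison with the vector $\xs_\Lambda$. For the lower bounds we use $\Prob(\chi_d^2\le s^2d)\le(es^2)^{d/2}$ and $m-K\ge(\delta-\epsilon)n/2$.

For fixed $\Lambda$, the squared residual is distributed as $\norm{\xs_{\Lambda^c}}^2\chi^2_{m-K}/m$. For small $c$, the lower bound therefore survives a union bound over at most $2^n$ supports.

The unit sphere of $\real^\Lambda$ has a $(c/C)$-net with at most $(3C/c)^K$ points. If $\norm\bP\le C$ and $\sigma_{\min}(\bP_\Lambda)<c$, some net point $\bm v$ has $\norm{\bP\bm v}\le2c$. The probability that this happens for some $\Lambda$ is at most $2^n(3C/c)^K(2\sqrt e\,c)^m$, which tends to zero for small $c$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}
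Write $\bm G=\bP^\top\bP$, and let $\bm D_\Lambda$ be the coordinate projection on $\Lambda$. The vector $\bm u^\Lambda$ solves $\bm L_\Lambda\bm u^\Lambda=\bP^\top\bm y$, where $\bm L_\Lambda=\bm G\bm D_\Lambda+(1-\rho_n)(\bm I-\bm D_\Lambda)$. Subtracting the equation for $S$ gives
\begin{equation}\label{eq:resolvent}
\bm u^\Lambda-\bm u^S=-\bm M(\bm D_\Lambda-\bm D_S)\bm u^\Lambda,\qquad\bm M=\bm L_S^{-1}\big(\bm G-(1-\rho_n)\bm I\big).
\end{equation}
Let $\bm P_S^\perp$ project on the orthogonal complement of the range of $\bP_S$, and let $\bP_S^\dagger$ be the pseudoinverse. In blocks indexed by $S$ and $S^c$,
\[
\bm M=\begin{pmatrix}\bm I-(1-\rho_n)\bm G_{SS}^{-1}&\bP_S^\dagger\bP_{S^c}\\[0.5ex]
(\bP_S^\dagger\bP_{S^c})^\top&(1-\rho_n)^{-1}\bP_{S^c}^\top\bm P_S^\perp\bP_{S^c}-\bm I\end{pmatrix}.
\]
Fix a unit vector $\bm v=(\bm v_1,\bm v_2)$ and put $d=m-K$. The two diagonal blocks contribute to $\bm v^\top\bm M\bm v$ terms distributed as $\norm{\bm v_1}^2(1-d/\chi^2_{d+1})$ and $\norm{\bm v_2}^2(\chi_d^2/d-1)$. Given $\bP_S$, the cross term is centred Gaussian with variance at most $4/(m\,\sigma_{\min}(\bP_S)^2)$. Let $\mathcal E=\{\sigma_{\min}(\bP_S)\ge c\}$, which holds w.h.p. Then
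\[
\Prob\big(|\bm v^\top\bm M\bm v|>t,\ \mathcal E\big)\le C'e^{-c'nt^2},\qquad0<t\le1 .
\]
For each set $A$ of size $\ell$, take a $1/4$-net of its unit sphere with at most $9^\ell$ points. Since $\bm M$ is symmetric, $\norm{\bm M_{AA}}$ is at most twice the maximum of $|\bm v^\top\bm M\bm v|$ over the net. Take $t=\omega(\ell/n)/4$, with the constant in $\omega$ large, and choose $s_0$ so that $\omega(s_0)\le1$. There are at most $(en/\ell)^\ell$ sets of size $\ell$, so the failure probability for this size is at most $C'(\ell/en)^\ell$. The sum over $\ell\le s_0n$ tends to zero.

Thus w.h.p.\ $\norm{\bm M_{AA}}\le\omega/2$ for all admissible $A$, where $\omega=\omega(|A|/n)\le1$. By \eqref{eq:resolvent},
\[
\norm{(\bm u^\Lambda-\bm u^S)_A}\le\frac\omega2\norm{\bm u^\Lambda_{\Lambda\triangle S}}\le\frac\omega2\norm{\bm u^S_{\Lambda\triangle S}}+\frac12\norm{(\bm u^\Lambda-\bm u^S)_A}.
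\]
Rearranging proves the lemma.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}
Given $V$, take elementary functions $h_i\to V$ and set $\bm v=\bm h_{i(n)}$, with $i(n)\to\infty$ slowly enough. Then $\bm v\trk V$.

(a) For elementary functions this is Lemma~\ref{lem:amp}. The general case follows from the triangle inequality for $W_2$.

(b) For Lipschitz $f$ the claim follows from the definition. In general, choose a Lipschitz $\tilde f$ close to $f$ in $L^2$ of the law of $(V_1,\dots,V_l)$. The function $(f-\tilde f)^2$ is almost surely continuous and has at most quadratic growth. By (a), its empirical mean converges to its expectation, which is small.

(c) The variable $e_t$ is independent of $N_i$ for $i\ge t$. Hence $\sA e_t=\sum_{i\le t}b_{ti}e_i$, where $b_{tt}=1$ and $b_{ti}=a\E[e_tN_i]$ for $i<t$. The definitions in Lemma~\ref{lem:amp} give the exact identity
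\[
\bP^\top\bP\bm v^t=\sum_{i\le t}b_{ti}\bP^\top\bm z^i=\sum_{i\le t}b_{ti}(\bm v^i+a\bm w^i).
\]
The right side tracks $\sum_ib_{ti}(e_i+aN_i)=\sG e_t$. In general, approximate $V_1$ by a finite combination of the $e_t$, and use (a) and the boundedness of $\sG$ and $\bP$.

(d) Let $\theta'>\theta$ not be an atom of $|V_1|$. By (b), the indicator of $\{j:|v_{1j}|>\theta'\}$ tracks $\ind\{|V_1|>\theta'\}$. This set and $\Lambda$ are nested, and their sizes differ by $n\,\Prob(\theta<|V_1|\le\theta')+o(n)$ in probability. Let $\theta'\downarrow\theta$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:ls}}\label{app:ls}
By Lemma~\ref{lem:track} there is a support $\Lambda$ of size $K$ with $\ind_\Lambda\trk\xi$. Every $V=\xi V$ is tracked by some $\bm v$ supported on $\Lambda$, and $\norm{\bP\bm v}^2/n\to\ip V{\sG V}=\norm{\sA V}^2$. Lemma~\ref{lem:uniform} therefore gives $\norm{\sA V}\ge c\norm V$. So $\xi\sG\xi$ is invertible on $\{V:V=\xi V\}$, with inverse of norm at most $c^{-2}$. This gives the existence and uniqueness of $X^\xi$.

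For another selector $\xi'$, the vector $\xi'X^\xi$ almost solves the equation for $\xi'$:
\[
\norm{\xi'\sG(X-\xi'X^\xi)}\le\norm{(\xi'-\xi)F^\xi}+\norm\sG\norm{(\xi'-\xi)X^\xi}.
\]
The right side tends to zero as $\xi'\to\xi$, which proves continuity.

Now let $\Lambda$ be any support with $\ind_\Lambda\trk\xi$, and let $\bm v\trk X^\xi$ be supported on $\Lambda$. Then $\|\bP_\Lambda^\top(\bm y-\bP\bm v)\|=o(\sqrt n)$ in probability. Since $\sigma_{\min}(\bP_\Lambda)\ge c$, we also have $\|\bm v-\bm x^\Lambda\|=o(\sqrt n)$. So $\bm x^\Lambda\trk X^\xi$, and Lemma~\ref{lem:track} gives the claims for $\bm g^\Lambda$ and $\bm u^\Lambda$. The last assertion is the limit of the lower bound on the residual in Lemma~\ref{lem:uniform}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Write $\xi=\xi_k$. Suppose first that $(\bm\alpha,\bm\lambda)$ solves \eqref{eq:system}. Let $\mathcal G'$ be the orthogonal complement of $Z_0,\dots,Z_{k-1}$ in $\mathcal G$. This Gaussian space is independent of $(X,U,Z_0,\dots,Z_{k-1})$, and hence of $\xi$, $Q$, $\bar Y$ and the $R_i$.

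For $\zeta\in\mathcal G'$, the variable $Q-\xi\zeta$ is orthogonal to every $R_j$, by \eqref{eq:system} and independence. So $\zeta\mapsto a\sW(Q-\xi\zeta)$ maps $\mathcal G'$ to itself. Its Lipschitz constant is $a\sqrt\epsilon=\sqrt\rho<1$. Let $\zeta_k$ be its fixed point. Then $\delta\norm{\zeta_k}^2=\norm Q^2+\epsilon\norm{\zeta_k}^2$, which is the stated variance. With the definitions \eqref{eq:update},
\[
R_k=\sum_i\alpha_iR_i+Q-\xi\zeta_k,\qquad\text{so}\qquad a\sW R_k=\bar Z+\zeta_k=Z_k .
\]

We next compute the projection of $X_k=\xi\bar Y+\xi\zeta_k/(1-\rho)$ on $\mathcal G$. The first term is orthogonal to $\mathcal G'$, so its projection is determined by the second group of equations in \eqref{eq:system}. The projection of $\xi\zeta_k$ is $\epsilon\zeta_k$. The projection of $X_k$ is therefore
\begin{equation}\label{eq:proj}
\frac{\epsilon}{1-\rho}Z_k+\delta\sum_{i<k}\lambda_iZ_i .
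\end{equation}
Now $a\sW^*Z_i=R_i/\delta$ for $i\le k$, and $\sW^*X=0$. Also $X-\sum_i\lambda_iR_i=Y_k-Z_k/(1-\rho)$. Hence
\[
\sA(X-X_k)=X-X_k-\frac{\rho R_k}{1-\rho}-\sum_{i<k}\lambda_iR_i=(1-\xi)Y_k-\frac{Z_k+\rho R_k}{1-\rho}=\frac{F_k-Z_k-\rho R_k}{1-\rho}=R_k .
\]
It follows that $\sG(X-X_k)=\sA^*R_k=R_k+Z_k=F_k$, which vanishes on $\{\xi=1\}$. By Lemma~\ref{lem:ls}, $X_k=X^\xi$ and $F_k=F^\xi$.

It remains to show that the square system \eqref{eq:system} is nonsingular. Its homogeneous version is obtained by deleting the term $X$ from $\bar Y$. For a solution of that version, the same computation gives $R_k=-\sA X_k$ and $\xi\,\sG X_k=0$. So $X_k=0$ by Lemma~\ref{lem:ls}, and then $R_k=Z_k=0$. Since $\bar Z$ and $\zeta_k$ are orthogonal, $\bar Z=0$. By \eqref{eq:proj}, $\sum_i\lambda_iZ_i=0$. The $Z_i$ are linearly independent, so $\bm\alpha=\bm\lambda=\bm0$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:closed}}\label{app:closed}
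Let $\mathcal B_0=\sigma(U)$. Let $\mathcal B_{t+1}$ be generated by $\mathcal B_t$ and the variables $\sA^*(X-V)$ with $V\in L^2(\mathcal B_t)$. Let $\mathcal B$ be generated by all the $\mathcal B_t$. Put $\mathcal M_t=\real X+L^2(\mathcal B_t)$, a closed subspace. By linearity, $\sA^*\mathcal M_t\subseteq L^2(\mathcal B_{t+1})$. By induction, $\mathcal B_{t+1}$ is generated by $U$ and the variables
\[
B(V)=X+a\sW(X-V)=\sA^*(X-V)+V,\qquad V\in L^2(\mathcal B_t).
\]

Let $V\in L^2(\mathcal B_t)$ with $t\ge1$. Then $V$ is a function of $X$, $U$ and the Gaussian space $\sW\mathcal M_{t-1}$. So its projection on $\mathcal G$ lies in that space, and $\sW^*V\in\mathcal M_{t-1}$. For $t=0$ we have $\sW^*V=0$. In both cases
\[
\sG(X-V)-\sA^*(X-V)=-a\,\sA^*\sW^*V\in L^2(\mathcal B_t).
\]
Thus $\mathcal B_{t+1}$ is also generated by $\mathcal B_t$ and the variables $\sG(X-V)$ with $V\in L^2(\mathcal B_t)$. Every closed $\sigma$-field therefore contains all the $\mathcal B_t$. The union of the spaces $L^2(\mathcal B_t)$ is dense in $L^2(\mathcal B)$, so $\mathcal B$ is closed.

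Let $V_t=\E[X\mid\mathcal B_t]$ and $\tau_t^2=\norm{X-V_t}^2/\delta$. The variable $B(V_t)$ is $X$ plus independent Gaussian noise of variance $\tau_t^2$. The differences $B(V)-B(V_t)=a\sW(V_t-V)$ are Gaussian and orthogonal to that noise, because $X-V_t\perp L^2(\mathcal B_t)$. Together with $U$, they are therefore independent of $(X,B(V_t))$. Hence $V_{t+1}=\E[X\mid B(V_t)]$, and
\[
\delta\tau_{t+1}^2=\mmse(\tau_t),\qquad\delta\tau_0^2=\operatorname{Var}X .
\]
By martingale convergence, $\delta\tau_t^2\to\norm{X-\E[X\mid\mathcal B]}^2$.

If $\delta>\delta_{\mathrm{AMP}}$, then $\tau_t^2$ decays geometrically, so $X$ is $\mathcal B$-measurable. If $\delta<\delta_{\mathrm{AMP}}$, choose $\tau>0$ with $\mmse(\tau)>\delta\tau^2$. Then $\tau<\tau_0$. Since $\mmse$ is nondecreasing, $\tau_t\ge\tau$ for all $t$, and $X$ is not $\mathcal B$-measurable.\hfill$\square$

\end{document}
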